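# Approximating precedence constrained LPs with many packing constraints in Õ(1/ε) maximum closure computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic approximation algorithm for linear programs consisting of precedence constraints on $n$ variables together with $q$ side constraints. When the side constraints have nonnegative data, it finds a feasible solution within a factor $1-\varepsilon$ of optimal using $O(\varepsilon^{-1}\log^8(2nq/\varepsilon))$ maximum closure computations, for any real objective and regardless of the size of the coefficients. The algorithm of Bienstock and Zuckerberg can need $\Omega(q)$ iterations to reach half of the optimum on such problems. A similar bound holds for side constraints of arbitrary sign, with additive errors that depend on a given bound on the activity of each row at an optimal solution.

## 1 Introduction

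Bienstock and Zuckerberg [BZ10] solve precedence constrained linear programs by alternating between a maximum closure problem and a small aggregated LP. Their convergence theorem says that this process stops at an optimal solution. It gives no rate, and the method is intended for problems with few side constraints. To our knowledge, the rates available from other methods deteriorate polynomially with the number of side constraints, the number of variables, or the width of the problem.

We show that this deterioration can be avoided when a relative error $\varepsilon$ is acceptable. For packing constraints, the number of closure computations is $1/\varepsilon$ times a polylogarithmic factor. The output also gives a starting partition for the method of [BZ10], so that exact finite termination is kept and a rate is added.

The improvement concerns approximate solutions. We do not lower the worst-case cost of reaching the exact optimum, and cutting plane methods remain preferable when $\varepsilon$ is much smaller than $1/q$. Our constants are large, and we report no computational experiments.

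## 2 Definitions and Preliminaries

### 2.1 The General Precedence Constrained Problem

**Definition 1** *Let $G=(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and $m$ arcs, and let*
$$\mathcal K=\{x\ge 0: x_j\le x_{j'}\ \ \forall (j,j')\in\mathcal A\}.$$
*Given a real $q\times n$ matrix $D$, with $q\ge1$, and real vectors $c,d$, the General Precedence Constrained Problem is*
$$\textbf{(GPCP):}\qquad \mathrm{OPT}=\max\{c^Tx:\ Dx\le d,\ x\in\mathcal K,\ x\le \mathbf 1\}.$$

We write $D=D^+-D^-$ for the decomposition into positive and negative parts, $|D|=D^++D^-$, and $D_i$ for row $i$. The *size* of the instance is $n+m+q+\mathrm{nnz}(D)$.

A *closure* is a node set with no leaving arc. A *closure computation* takes node weights on a subgraph of $G$ and returns the largest closure of maximum weight. It amounts to one maximum flow computation [P76].

### 2.2 Background

#### 2.2.1 The Bienstock–Zuckerberg algorithm

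The basic algorithm of [BZ10] keeps a partition of $\mathcal N$, initially with one class, and multipliers $\mu$, initially zero. An iteration finds a maximum closure for the weights $c-D^T\mu$ and splits the classes along it. It then solves the *restricted LP*, in which $x$ must be constant on each class, and takes the new $\mu$ from its dual.

By Theorem 9 and Lemma 10 of [BZ10], if the first restricted LP is feasible, then the algorithm stops at an optimal solution, at the latest when no class is split. Their Theorem 9 applies to any initial partition. The number of iterations is therefore at most $n+1$. This has the right order, even for rough approximations.

**Observation 2** *Take no arcs, $c=\mathbf 1$, and the $q=n$ side constraints $nx_j\le j$. Then $\mathrm{OPT}=(n+1)/2$, and for $k<n$ the $k$-th restricted LP has value at most $k$.*

*Proof.* We show by induction that the classes are $\{1\},\dots,\{k-1\},\{k,\dots,n\}$. For this partition the restricted optimum is $x_j=\min(j,k)/n$, of value at most $k$. Complementary slackness gives $\mu_j=0$ for $j>k$ and $n\mu_k=n-k+1\ge2$. Thus node $k$ has negative weight and all later nodes have weight 1. The next closure splits off node $k$ alone. ■

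#### 2.2.2 Previous work

Muñoz et al. [M+18] relate the algorithm above to Dantzig–Wolfe decomposition. Chicoisne et al. [C+12] give a fast exact method for scheduling instances with one knapsack constraint per period.

A cutting plane method applied to the Lagrangian dual uses $q$ closure computations times a logarithmic factor; see [JLSW20]. Multiplicative weights methods such as [PST95] replace the factor $q$ by a dependence on the width, which can be polynomial in $n$. The closest result to ours is due to Li [L23]. He treats GPCP with nonnegative side constraints and a nonnegative objective, using $O(\varepsilon^{-2}q\log q)$ calls to a flow-based oracle.

Two other methods have rate $1/\varepsilon$. That of Bienstock and Iyengar [BI06] has an additional polynomial dependence on the dimension. That of Chen, Graur and Sidford [CGS25] applies to a product of blocks, where each side constraint contains one variable of each block, and it calls an oracle block by block.

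Without precedences, iteration counts that are polylogarithmic in the dimensions have a long history [LN93, Y01, AO15, MRWZ16]. Diakonikolas and Kornowski [DK26], and concurrent work cited there, recently reached $\tilde O(1/\varepsilon)$ for packing LPs. It is also shown in [DK26] that this dependence on $\varepsilon$ is best possible for deterministic algorithms that see the matrix only through matrix-vector products. These solvers do not handle precedence constraints.

We borrow several tools. Entropic smoothing is used as in [AO15]. The regularizer that couples row weights to primal variables comes from Sherman's area convexity [S17]; see also [JST19, BSW19]. Computing an implicit step by fixed point iteration is an idea of Nemirovski [N04]. The monotonicity of optimal closures, and their use in separable convex optimization, are from [T78, GGT89, HQ03].

## 3 Our results

**Theorem 3** *Let $\varepsilon,\gamma\in(0,1)$.*

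*(a) Suppose we are given a vector $b$ such that $D^+x^*\le b$ for some (unknown) optimal solution $x^*$ of GPCP. With $O(\varepsilon^{-1}\log^8(2nq/(\varepsilon\gamma)))$ closure computations we can find $x\in\mathcal K$, $x\le\mathbf 1$, such that*
$$Dx\le d+\varepsilon(b+|d|),\qquad c^Tx\ge \mathrm{OPT}-\gamma\|c\|_1 .$$

*(b) Suppose $D\ge0$ and $d\ge0$. With $O(\varepsilon^{-1}\log^8(2nq/\varepsilon))$ closure computations we can find a feasible $x$ with $c^Tx\ge(1-\varepsilon)\mathrm{OPT}$.*

*Both algorithms are deterministic. Their remaining work, counted in arithmetic operations and comparisons, is the size of the instance times $\varepsilon^{-1}$ times a polynomial in the same logarithm.*

**Note:** In (a), the choice $b=D^+\mathbf 1$ is always valid for a feasible instance. One may take $b_i=d_i$ for a packing row and $b_i=0$ for a covering row, so the error in these rows is multiplicative. In (b), the objective may have entries of both signs, and OPT may be arbitrarily small compared with $\|c\|_1$.

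**Corollary 4** *In either case of Theorem 3, suppose that the data (including $b$) are integers, and that they, $1/\varepsilon$ and $1/\gamma$ are bounded by a polynomial in the size $s$ of the instance. Then $s^{1+o(1)}/\varepsilon$ operations suffice in total.*

Lemma 6 of [BZ10] bounds the number of distinct fractional values in an extreme point by $q$. Our next statement is an approximate counterpart in which $q$ does not appear.

**Corollary 5** *Let $D\ge0$, $d\ge 0$, and let $\Lambda$ be the largest of $1$ and the ratios $D_{ij}/d_i$ with $d_i>0$. Within the bound of Theorem 3(b) we can find a partition into $O(\varepsilon^{-1}\log(2n\Lambda/\varepsilon))$ classes whose restricted LP has value at least $(1-\varepsilon)\mathrm{OPT}$. Started from this partition, the basic algorithm of [BZ10] keeps this guarantee in every iteration and ends at an exact optimum.*

**Comment:** The reduction in [BZ10] from production scheduling to GPCP uses cumulative variables. A capacity constraint for a single period then has both signs, so it falls under (a) and not under (b). For example, take one facility, $T$ periods, and nonnegative resource usages and capacities that do not vary with time. Then $b_i=Td_i$ is valid, and meeting each capacity within a factor $1+\varepsilon$ takes $\tilde O(T/\varepsilon)$ closure computations. The number of resources enters only through the logarithms.

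The proof combines three observations. First, a suitably smoothed Lagrangian has a maximizer that is stable in every coordinate: a small relative change in the prices causes a small relative change in each $x_j$. Second, an implicit step with a coupled regularizer has rate $1/\varepsilon$ as long as the activities $|D_i|x$ stay small. Third, stability keeps them small. An activity can only build up gradually, which gives the price of its row time to stop it.

We work with a normalized form of the problem.

**Definition 6** *A normalized instance consists of $G,c,D,d$, a vector $u\in\mathcal K$ with $0<u\le\mathbf 1$, and a number $C>0$. Writing $A=|D|$, we require that*

- *$|d_i|\le1$ and $A_{ij}u_j\le1$ for all $i,j$;*
- *$c^Tu\ge-C$, and $c^Tx\le C$ for all $x\in\mathcal K$ with $x\le u$.*

*A reference point is a vector $x^*\in\mathcal K$ with $x^*\le u$, $Dx^*\le d$, $Ax^*\le\mathbf 1$ and $c^Tx^*\ge-C$.*

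**Theorem 7** *Let $1/\varepsilon\ge2$ be an integer and $0<\gamma\le\varepsilon/n$. Suppose a normalized instance has a reference point $x^*$. With $O(\varepsilon^{-1}\log^8(q/\gamma))$ closure computations, the algorithm of Section 4 finds $\bar x\in\mathcal K$ with*
$$\gamma u\le\bar x\le u,\qquad D\bar x\le d+3\varepsilon\mathbf 1,\qquad c^T\bar x\ge c^Tx^*-5\gamma C .$$

### 3.1 Parameters and working rows

Let $L$ be the least positive integer with $2^L\ge128\,q^2(2^{21}L^5)^3/(\varepsilon\gamma^2)$. Then $7\le L=O(\log(q/\gamma))$. Set
$$H=32L^2,\qquad \Theta=64HL,\qquad \beta=\frac{4L}{\Theta},\qquad \kappa=\frac{2\Theta}{\beta}=2^{21}L^5,$$
$$\eta=\frac{\varepsilon}{2L},\qquad \alpha=\frac{\varepsilon}{4\kappa},\qquad \theta=1+\alpha,\qquad \rho=\frac{\gamma C}{4q\kappa}.$$
The numbers $1/\alpha$, $1/\beta$ and $\beta/\alpha$ are integers. Also $\eta L\le1/4$ and $\alpha\le\eta\beta/2$.

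Let $X=\{x\in\mathcal K:\gamma u\le x\le u\}$, and let $K$ be the least integer with $\theta^K\ge1/\gamma$. For $\gamma u_j<s\le u_j$ define
$$\tau_j(s)=1+k\alpha\quad\text{if}\quad \gamma u_j\theta^{k-1}<s\le\gamma u_j\theta^k .$$
Since $K\alpha\le2\ln(1/\gamma)+\alpha$, we have $1\le\tau_j\le L$. The function $\psi_j(s)=\int_{\gamma u_j}^s\tau_j$ is convex and $L$-Lipschitz, with $s-\gamma u_j\le\psi_j(s)\le Ls$.

Each row $h$ of $D$ gives two *working rows* $i$. Each has coefficients $M_i$, a right-hand side $r_i$ and a constant $\kappa_i$:

| | $M_i$ | $r_i$ | $\kappa_i$ |
|---|---|---|---|
| side row | $D_h$ | $d_h+2\varepsilon$ | $\kappa$ |
| guard row | $A_h$ | $2$ | $\Theta$ |

Until the end of Section 4.1, $i$ ranges over the $2q$ working rows, and $A_i=|M_i|$. For $x\in X$ put
$$E_i(x)=\sum_jA_{ij}\psi_j(x_j),\qquad g_i(x)=M_ix+\eta E_i(x)-r_i,\qquad \varphi_i(x)=1-\frac{E_i(x)}{\Theta}.$$

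Call $x\in X$ *tame* if $A_ix\le2H$ for all $i$. For tame $x$,
$$|g_i(x)|\le3H,\qquad \tfrac12\le\varphi_i(x)\le1,\qquad g_i(x)\ge-2\ \text{ on guard rows}.\tag{1}$$

Call $v,v'\in X$ *$a$-close* if $\theta^{-a}v\le v'\le\theta^av$. In that case $|v_j-v_j'|\le a\alpha(v_j+v'_j)$. If both points are also tame, then $\sum_jA_{ij}|v_j-v'_j|\le4Ha\alpha$, and so
$$|g_i(v)-g_i(v')|\le5Ha\alpha,\qquad |\varphi_i(v)-\varphi_i(v')|\le a\alpha/16.\tag{2}$$

### 3.2 A stable Lagrangian

A *state* is a pair $(Y,z)$ of vectors indexed by the working rows, with $Y\ge0$ and $z>0$. Its Lagrangian is
$$F(x)=\frac{c^Tx}{\alpha}-\sum_iY_ig_i(x)+\sum_i\kappa_iz_i\varphi_i(x).$$
This is a separable concave function. Let $\sigma_{ij}=\pm1$ be the sign of $M_{ij}$, taken as $+1$ for a zero entry. The slope of $F$ in coordinate $j$ at $s\in(\gamma u_j,u_j]$ is
$$p_j(s)=\frac{c_j}{\alpha}-\sum_iA_{ij}\,\pi_i(\sigma_{ij},\tau_j(s)),\qquad\text{where}\quad \pi_i(\sigma,\tau)=Y_i(\sigma+\eta\tau)+\frac{\kappa_i}{\Theta}z_i\tau .$$
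Set $p_j(s)=+\infty$ for $s\le\gamma u_j$ and $p_j(s)=-\infty$ for $s>u_j$.

For Corollary 4 we round the finite slopes down to integer multiples of $\gamma C/n$. Everything below holds with or without this rounding.

A closure is *admissible* for given weights if it contains all nodes of weight $+\infty$ and none of weight $-\infty$. For $s>0$, let $S(s)$ be the largest admissible closure that maximizes the sum of its finite weights $p_j(s)$. Admissible closures exist, since $\{j:\gamma u_j\ge s\}$ is one. The *response* to the state is the vector
$$x_j=\max\{s:j\in S(s)\}.$$

**Lemma 8** *(a) The response $x$ lies in $X$ and satisfies $F(x)\ge\max_XF-\gamma C$. It can be found with $O(L)$ closure computations.*

*(b) Let $x,x'$ be the responses to two states with prices $\pi,\pi'$, and let $h\ge0$ be an integer. Suppose*
$$\pi'_i(\sigma,\tau+h\alpha)\ge\pi_i(\sigma,\tau)$$
*for every $i$, every sign $\sigma$ occurring in row $i$, and all $\tau\in[0,L]$. Then $x'\le\theta^hx$.*

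*Proof.* We first recall why optimal closures are monotone. Let $p'\le p$ be weight vectors with largest optimal closures $S'$ and $S$. Then $S\cap S'$ is admissible for $p'$, and $S\cup S'$ is admissible for $p$. Nodes of $S'\setminus S$ have finite weight in both vectors. Optimality of $S'$ gives
$$0\le p'(S'\setminus S)\le p(S'\setminus S).$$
Hence $S\cup S'$ is optimal for $p$, and $S'\subseteq S$.

(a) Each $p_j$ is nonincreasing, so the sets $S(s)$ are nested. They are the level sets $\{j:x_j\ge s\}$ of $x$, and therefore $x\in X$. For any $y\in X$, with unrounded slopes,
$$F(y)-F(\gamma u)=\int_0^\infty\ \sum_{j:\ \gamma u_j<s\le y_j}p_j(s)\,ds .$$
The level sets of $y$ are admissible closures, so $x$ maximizes the integrand at every $s$. Rounding lowers the integral by between $0$ and $\gamma C$, because $u\le\mathbf 1$.

The weights change at no more than $n(K+1)$ values of $s$. Compute $S(s)$ at the median value. Then recurse on the higher values inside $S(s)$, and on the lower values outside it. Nodes of infinite weight are decided and can be removed from a subproblem. The subproblems at one depth have disjoint node sets, so together they form one closure computation. The depth is $O(\log(nK))=O(L)$.

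(b) We claim that $p'_j(\theta^hs)\le p_j(s)$. This is trivial if $s\le\gamma u_j$ or $\theta^hs>u_j$. Otherwise $\tau_j(\theta^hs)=\tau_j(s)+h\alpha$, and the claim follows from the hypothesis. Rounding down preserves it. By monotonicity $S'(\theta^hs)\subseteq S(s)$ for all $s$, which says that $x'\le\theta^hx$. ■

## 4 The Algorithm

Given a state $(Y,z)$ and a tame trial point $v$, define a new state by
$$\hat z_i(v)=\frac{(1-\alpha)z_i}{1-g_i(v)/\kappa_i},\qquad z_i(v)=\max\{\rho,\hat z_i(v)\},\qquad Y_i(v)=(1-\alpha)Y_i+z_i(v)\varphi_i(v).\tag{3}$$
By (1), this is indeed a state. Let $R(v)$ be the response to it. Each iteration of the algorithm looks for an approximate fixed point of $R$.

Put $J=\lceil\log_2K\rceil$, $T_0=2L/\alpha$ and $\omega_t=\min\{1,(1-\alpha/2)^{T_0-t}\}$.

> **Closure Averaging Algorithm**
>
> **1.** Set $Y^0=0$ and $z^0_i=3C/\alpha$ for all $i$. Let $x^0$ be the response to this state. Set $t=1$.
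>
> **2.** Form $R$ from the state $(Y^{t-1},z^{t-1})$. Set $w^0=x^{t-1}$ and $w^{l+1}=R(w^l)$ for $l=0,\dots,J$.
>
> **3.** Set $v^t=w^J$, $x^t=w^{J+1}$ and $(Y^t,z^t)=(Y(v^t),z(v^t))$.
>
> **4.** If $t<2T_0$, increase $t$ by one and return to Step 2.
>
> **5.** Output $\bar x=\sum_{t=1}^{2T_0}\omega_tx^t\big/\sum_{t=1}^{2T_0}\omega_t$.

**Notes:**

1. The vector $x^t$ is the response to $(Y^t,z^t)$.
2. Step 2 requires tame points. Lemma 10 shows that all the $w^l$ are tame.

### 4.1 Convergence

**Lemma 9** *Let $x$ be the response to $(Y,z)$, and let $v,v'$ be tame.*

*(a) $R(v)\le e^\beta x$.*

*(b) If $v,v'$ are $a$-close, then $R(v),R(v')$ are $\lceil a/2\rceil$-close.*

*Proof.* (a) We apply Lemma 8(b) with $h\alpha=\beta$, noting that $\theta^h\le e^\beta$. Write $z'=z(v)$. Then $\pi'_i(\sigma,\tau+\beta)-\pi_i(\sigma,\tau)$ is the sum of the three terms
$$Y_i\big[(1-\alpha)\eta\beta-\alpha(\sigma+\eta\tau)\big],\qquad z'_i\varphi_i(v)\big[\sigma+\eta(\tau+\beta)\big],\qquad \frac{\kappa_i}{\Theta}z_i'\Big[\beta-\tau\Big(\frac{z_i}{z'_i}-1\Big)\Big].$$
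The first is nonnegative, because $\eta\beta\ge2\alpha$ and $\sigma+\eta\tau\le5/4$. For the other two we use
$$\frac{z_i}{z'_i}-1\le\frac{\alpha-g_i(v)/\kappa_i}{1-\alpha},\qquad \alpha\le\frac1{8\kappa_i}.$$

- On a guard row $\sigma=1$, so the second term is nonnegative. By (1), $z_i/z_i'-1\le3/\Theta$. The third term is thus at least $z_i'(\beta-3L/\Theta)\ge0$.
- On a side row the second term is at least $-z'_i$. By (1), $z_i/z'_i-1\le4H/\kappa$. The third term is thus at least $z'_i(\kappa\beta-4HL)/\Theta=(2-\frac1{16})z_i'$.

In both cases the sum is nonnegative.

(b) We have
$$\hat z_i(v)-\hat z_i(v')=\hat z_i(v)\,\frac{g_i(v)-g_i(v')}{\kappa_i-g_i(v')}.$$
Using (1), (2) and $\kappa_i\ge64HL$, we obtain
$$|z_i(v)-z_i(v')|\le\frac{6Ha\alpha}{\kappa_i}z_i(v),\qquad |Y_i(v)-Y_i(v')|\le\frac{a\alpha}{8}z_i(v).$$
So at any $(\sigma,\tau)$ with $\tau\in[0,L]$, the prices of the two new states differ by at most
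$$\Big(\frac54\cdot\frac18+\frac{6HL}{\Theta}\Big)a\alpha\,z_i(v)=\frac{a\alpha}{4}\,z_i(v).$$
On the other hand, raising $\tau$ by $h\alpha$ raises the price of the state built from $v$ by at least $h\alpha z_i(v)$. Lemma 8(b) with $h=\lceil a/2\rceil$ gives $R(v)\le\theta^hR(v')$. The reverse inequality follows by symmetry. ■

We measure progress against the point $x^\circ=(1-\gamma)x^*+\gamma u\in X$. Since $A_iu\le n$ and $\gamma n\le\varepsilon$, we have $A_ix^\circ\le1+\varepsilon$ and $Dx^\circ\le d+\varepsilon\mathbf 1$. Consequently $\eta E_i(x^\circ)\le\varepsilon$. Thus $x^\circ$ is tame and $g_i(x^\circ)\le0$ for every working row. Moreover,
$$c^Tx^\circ\ge-C,\qquad c^Tx^\circ\ge c^Tx^*-2\gamma C.\tag{4}$$

Let $F_t$ be the Lagrangian of $(Y^t,z^t)$, and define
$$\Phi_t=\max_XF_t-\frac{c^Tx^\circ}{\alpha},\qquad Z_t=(1-\alpha/2)\Phi_t .$$
Evaluating $F_t$ at $x^\circ$ gives
$$\Phi_t\ge\frac\Theta2\sum_iz^t_i>0 .\tag{5}$$

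**Lemma 10** *For all $t\ge0$,*
$$Z_t\le 8q\kappa C/\alpha,\qquad \rho\le z^t_i\le e^L\rho,\qquad A_ix^t\le H.\tag{6}$$
*For $t\ge1$, the points used in Step 2 are tame, $v^t$ and $x^t$ are 1-close, and*
$$Z_t\le(1-\alpha/2)Z_{t-1}+c^T(x^t-x^\circ)+2\gamma C.\tag{7}$$

*Proof.* The first bound in (6) implies the upper bound on $z^t_i$. Indeed, (5) gives $z_i^t\le Z_t$, and
$$\frac{8q\kappa C}{\alpha\rho}=\frac{128q^2\kappa^3}{\varepsilon\gamma}\le e^L.$$
The lower bound on $z_i^t$ holds by construction. We prove the rest by induction.

*The case $t=0$.* We have $\Phi_0\le2C/\alpha+2q\kappa\cdot3C/\alpha\le8q\kappa C/\alpha$. By Lemma 8(a), $F_0(x^0)\ge F_0(\gamma u)-\gamma C$. Since $E_i(\gamma u)=0$ and $\kappa_i\ge\Theta$, this yields
$$\frac{3C}{\alpha}\sum_iE_i(x^0)\le\frac{c^Tx^0-\gamma c^Tu}{\alpha}+\gamma C\le\frac{3C}{\alpha}.$$
Hence $A_ix^0\le E_i(x^0)+\gamma n\le2$.

Now let $t\ge1$ and assume the lemma for all smaller indices.

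*Step 2 finds an approximate fixed point.* By Lemma 9(a) and induction on $l$, each $w^l$ is at most $e^\beta x^{t-1}\le2x^{t-1}$, and so is tame. In particular,
$$x^t\le e^\beta x^{t-1}.\tag{8}$$
Any two points of $X$ are $K$-close. By Lemma 9(b), $w^l$ and $w^{l+1}$ are $\lceil K/2^l\rceil$-close. Thus $v^t$ and $x^t$ are 1-close.

*The potential.* Write $x=x^t$, $v=v^t$ and $z'=z^t$. From (3),
$$\kappa_i\big(z'_i-(1-\alpha)z^{t-1}_i\big)=z'_ig_i(v)+\delta_i,\qquad \delta_i=(\kappa_i-g_i(v))\big(z_i'-\hat z_i(v)\big)\in[0,2\kappa\rho].$$
Therefore
$$F_t(x)-(1-\alpha)F_{t-1}(x)=c^Tx+\sum_iz'_i\big[g_i(v)\varphi_i(x)-\varphi_i(v)g_i(x)\big]+\sum_i\delta_i\varphi_i(x).$$
The last sum is at most $4q\kappa\rho=\gamma C$. Each bracket equals
$$g_i(v)\big(\varphi_i(x)-\varphi_i(v)\big)+\varphi_i(v)\big(g_i(v)-g_i(x)\big),$$
which is at most $6H\alpha$ by (1) and (2). By (5), the middle sum is then at most $12H\alpha\Phi_t/\Theta\le\alpha\Phi_t/2$. With Lemma 8(a) we obtain
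$$\Phi_t\le(1-\alpha)\Phi_{t-1}+c^T(x-x^\circ)+\frac\alpha2\Phi_t+2\gamma C.$$
This gives (7), because $1-\alpha\le(1-\alpha/2)^2$.

By (4), the last two terms of (7) sum to at most $3C$. So $Z_t\le\max\{Z_{t-1},6C/\alpha\}$, which proves the first two bounds in (6).

*The activities.* By (3), for every working row and all $1\le k\le t$,
$$\ln z_i^k-\ln z_i^{k-1}\ge\frac{g_i(v^k)}{\kappa_i}-2\alpha.\tag{9}$$
Suppose that $A_ix^t>H$. We may take $i$ to be a guard row. By (8) and its earlier instances, $A_ix^k>H/e$ whenever $k\ge0$ and $t-1/\beta\le k\le t$. Since $A_ix^0\le2$, it follows that $t>1/\beta$.

For each of the last $1/\beta$ indices $k$ we have $A_iv^k\ge H/(e\theta)\ge H/3$. The right side of (9) is then at least $(H/3-3)/\Theta\ge H/(4\Theta)$. Over these iterations $\ln z_i$ grows by at least
$$\frac{H}{4\Theta\beta}=2L.$$
This contradicts $\rho\le z_i^k\le e^L\rho$ for $k\le t$. ■

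*Proof of Theorem 7.* By convexity $\bar x\in X$. Let $\Omega=\sum_{t=1}^{2T_0}\omega_t$, so that $\Omega\ge T_0$. The weights are nondecreasing, and they satisfy $\omega_{t-1}\ge(1-\alpha/2)\omega_t$ and $\omega_0\le e^{-L}$.

Multiply (7) by $\omega_t$ and sum. Since $Z_t\ge0$,
$$\Omega\big(c^T(\bar x-x^\circ)+2\gamma C\big)\ge\sum_t(\omega_tZ_t-\omega_{t-1}Z_{t-1})\ge-e^{-L}Z_0\ge-\gamma C .$$
Together with (4), this gives $c^T\bar x\ge c^Tx^*-5\gamma C$.

Next let $i$ be the side row obtained from row $h$ of $D$. Put $\lambda_t=\ln(z_i^t/\rho)\in[0,L]$. Summation by parts gives $\sum_t\omega_t(\lambda_t-\lambda_{t-1})\le L$. By (9) and (2),
$$\frac1\Omega\sum_t\omega_tg_i(x^t)\le2\alpha\kappa+\frac{\kappa L}{T_0}+5H\alpha\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon4<\varepsilon .$$
Since $g_i(x)\ge D_hx-d_h-2\varepsilon$, we conclude that $D_h\bar x\le d_h+3\varepsilon$.

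Finally, there are $2T_0=O(L^6/\varepsilon)$ iterations. Each finds $J+1=O(L)$ responses, and each response takes $O(L)$ closure computations. ■

**Note:** The $n(K+1)$ breakpoints are sorted once. After that, the values of $\tau_j$ and $\psi_j$ are found by binary search in a table. Apart from closure computations, a response therefore costs the size of the instance times a polynomial in $L$.

### 4.2 Applying the algorithm

We use the following construction twice. Suppose the rows have been scaled so that a point $x^*\in\mathcal K$, $x^*\le\mathbf 1$, satisfies $|D|x^*\le\mathbf 1$. Give node $j$ the *cap* $\min\{1,1/\max_i|D_{ij}|\}$, or cap $0$ if we know that $x^*_j=0$. Let $u^0_j$ be the least cap of a node reachable from $j$, including $j$ itself. Then
$$u^0\in\mathcal K,\qquad x^*\le u^0\le\mathbf 1,\qquad |D_{ij}|u^0_j\le1.$$
Nodes whose upper bound is zero are fixed at zero and deleted. If no node remains, the zero vector is the answer. If no row remains, we keep one row of zeros.

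*Proof of Theorem 3.* (a) If $b_i=d_i=0$, then $x^*$ vanishes on the support of $D_i^+$. Give these nodes cap $0$ and drop the row.

For each negative entry $D_{ij}$ of a remaining row, create a new node $j_i$ with zero profit and one arc $(j_i,j)$. Move the entry to the column of $j_i$. Extend $x^*$ by $x^*_{j_i}=\nu_ix^*_j$, where $\nu_i\in[0,1]$ is chosen so that
$$\nu_iD_i^-x^*=\max\{0,\,D_i^+x^*-d_i\}.$$
This is possible because $x^*$ is feasible. The extended point satisfies the new row, and its activity in that row is at most $2b_i+|d_i|$. Divide the row by this number.

Take $u=u^0$ and $C=\|c\|_1$, or $C=1$ if $c=0$. This is a normalized instance with $n'\le n(q+1)$ nodes and reference point $x^*$. Apply Theorem 7 with
$$\varepsilon'=1/\lceil6/\varepsilon\rceil,\qquad \gamma'=\min\{\gamma/5,\ \varepsilon'/n'\},$$
and let $x$ be the restriction of $\bar x$ to the original nodes. Since $\bar x_{j_i}\le\bar x_j$, in the original scaling we have
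$$D_ix\le d_i+3\varepsilon'(2b_i+|d_i|)\le d_i+\varepsilon(b_i+|d_i|).$$
The bound on the objective is immediate from Theorem 7.

The new nodes can be eliminated from each closure computation. Such a node is chosen exactly when its weight is nonnegative and its successor, if present, is chosen. So we add the positive part of its weight to the successor, and only subgraphs of $G$ occur.

(b) If $d_i=0$, give cap $0$ to the support of row $i$ and drop the row. Divide every other row by $d_i$.

Let $u$ maximize $c^Tx$ over $x\in\mathcal K$, $x\le u^0$. It is found as in Lemma 8(a), with weights $c_j$ for $s\le u_j^0$ and $-\infty$ above. This takes $O(\log 2n)$ closure computations, and each nonzero entry of $u$ is an entry of $u^0$. Put $C=c^Tu$. Since $u/n$ is feasible,
$$0\le\mathrm{OPT}\le C\le n\,\mathrm{OPT}.$$
If $C=0$, output zero.

Let $x^*$ be optimal, and let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The point $x^*\wedge u$ is feasible because $D\ge0$. It is also optimal, since
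$$c^T(x^*\wedge u)=c^Tx^*+c^Tu-c^T(x^*\vee u)\ge c^Tx^* .$$
After deleting the nodes with $u_j=0$, we have a normalized instance with reference point $x^*\wedge u$.

Apply Theorem 7 with $\varepsilon'=1/\lceil8/\varepsilon\rceil$ and $\gamma'=\varepsilon'/n$. Then $\bar x/(1+3\varepsilon')$ is feasible, and its value is at least
$$\frac{1-5\varepsilon'}{1+3\varepsilon'}\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.\qquad ■$$

*Proof of Corollary 4.* Use rounded slopes. By (3) and (6), the entries of $z^t/C$ and $Y^t/C$ are polynomially bounded. The same holds for the trial states in Step 2.

The ratio $\|c\|_1/C$ is also polynomially bounded. This is clear in case (a). In case (b), if $C>0$, then some closure inside the support of $u^0$ has weight at least 1. Scaling its incidence vector by $1/\Lambda$, with $\Lambda$ as in Corollary 5, shows that $C\ge1/\Lambda$.

Hence each closure computation has polynomially bounded integer weights, after division by the rounding unit. It can be carried out deterministically in time $s^{1+o(1)}$ by the maximum flow algorithm of [B+23]. ■

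*Proof of Corollary 5.* Let $x$ be the solution of Theorem 3(b) for accuracy $\varepsilon/2$. By that proof, its positive entries are $\Omega(\varepsilon/(n\Lambda))$.

Cut $(0,1]$ at the points $(1+\varepsilon/2)^{-l}$, $l=1,2,\dots$, stopping at the first one that is smaller than every positive entry of $x$. This gives $O(\varepsilon^{-1}\log(2n\Lambda/\varepsilon))$ intervals. For each interval $I$, let $S_I$ be a set of largest $c$-weight among the level sets $\{j:x_j\ge s\}$, $s\in I$. Define
$$\tilde x=\sum_I|I|\,\mathbf 1_{S_I},$$
where $|I|$ is the length of $I$.

The $S_I$ are nested closures. Hence $\tilde x\in\mathcal K$, and the number of its distinct values exceeds the number of intervals by at most one. Also $c^T\tilde x\ge c^Tx$ and $\tilde x\le(1+\varepsilon/2)x$. So $\tilde x/(1+\varepsilon/2)$ is feasible, with value at least $(1-\varepsilon)\mathrm{OPT}$.

Take the partition into sets on which $\tilde x$ is constant. Refining a partition cannot lower the value of its restricted LP. Termination at an exact optimum follows from [BZ10], as recalled in Section 2.2.1. ■
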